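# Limits of Approximation by Matrices of Small Displacement Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan, Qian and Zheng approximate an $n\times n$ matrix by a Toeplitz-like one by applying low-rank approximation to its displacement. This can miss the optimal error by a factor of order $n$. We study how far the factor can be decreased, by any method, for complex matrices with $O(\log n)$-bit entries and a fixed target displacement rank $r\ge 1$. In the spectral norm we prove that reaching the factor $6/5$ is NP-hard, already for $r=1$. We also reach the factor $3+\epsilon$ in quasi-polynomial time. In the Frobenius norm the factor $1+1/n$ is NP-hard, but we reach $1+\epsilon$ in quasi-polynomial time. Neither algorithm increases the rank $r$.

**Key Words:** Displacement rank, Toeplitz-like matrices, Approximation, Lower bounds, NP-hardness

## 1 Introduction

### 1.1 Approximation by structured matrices

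A matrix $A$ is Toeplitz-like if its displacement $\nabla(A)=Z_1A-AZ_{-1}$ has a small rank, where $Z_f$ is the unit $f$-circulant matrix [KKM79], [P01]. Write
$$d_r(A)=\min\{\|A-B\|:\ B\in\mathbb C^{n\times n},\ \operatorname{rank}\nabla(B)\le r\}$$
for the spectral norm, and write $d_{r,F}(A)$ for the same distance in the Frobenius norm.

In [PQZ11, Sections 1.1 and 5.2] approximation by such matrices $B$ is obtained as an extension of low-rank approximation: one approximates $\nabla(A)$ and inverts the operator $\nabla$. Even with an exact SVD the error can have order $n\,d_r(A)$ (see Fact 2.1).

For low-rank approximation itself the SVD gives the optimum in polynomial time. One may hope that a better algorithm would do nearly as well for displacement rank. We prove that this is impossible unless P $=$ NP.

### 1.2 Lower bounds

Fix any $r\ge1$ and let the inputs have Gaussian integer entries of $O(\log n)$ bits. We prove that it is NP-hard to approximate $d_r(A)$ within a factor $6/5$, and to approximate $d_{r,F}(A)$ within a factor $1+1/n$ (Theorem 4.1).

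The mechanism is as follows. In Fourier coordinates an entry near the diagonal can be large while contributing little to the displacement. We use such entries to prescribe the products $u_j\bar v_j$ for a column $u$ and a row $v^H$ of every good approximation. The phases of the $u_j$ remain free. The other input entries then test whether a given subspace contains a vector whose coordinates all have modulus one.

### 1.3 Upper bounds

For the same inputs and fixed $r$ and $\epsilon>0$, we compute in time $2^{(\log n)^{O(1)}}$ a matrix of displacement rank at most $r$ within spectral distance $(3+\epsilon)d_r(A)$ from $A$. In the Frobenius norm we reach $(1+\epsilon)d_{r,F}(A)$ (Theorem 5.1).

Hence, unless NP has quasi-polynomial time algorithms, *the best factor attainable in quasi-polynomial time in the spectral norm is a constant between $6/5$ and $3$*. In the Frobenius norm factors arbitrarily close to one are attainable. These algorithms delimit the lower bounds and are not meant for practical use.

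### 1.4 Related and further works

Compression of the displacement and its error bound of order $n$ go back to [P93]; see also [BM01] and [P01]. We know of no earlier hardness result for $d_r$ or $d_{r,F}$, and of no earlier constant factor at rank $r$ in quasi-polynomial time.

Computing $d_{r,F}$ is a weighted low-rank approximation problem. That problem is NP-hard at rank one [GG11], but the reduction encodes a graph in the weights, whereas our weights depend only on $n$. The approximation schemes of [RSW16] need a weight matrix of small rank, which we do not have. Relative error bounds for hierarchically semi-separable matrices are proved in [ACK25].

Section 3 adapts the label cover argument of [GRSW16] and [BRS17] to a different objective function. The new step is the passage to displacement rank in Section 4. Section 5 combines four known tools:

- compression of Cauchy blocks [MRT05], [BKW25];
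- dissipation inequalities for time-varying systems [DV98];
- cost preservation by the truncated SVD [FSS13];
- passage through an intermediate hierarchical matrix, discussed in [ACK25, Section 1.3].

We leave open the exact threshold between $6/5$ and $3$, whether a constant factor is attainable in polynomial time, and the version where $A$ and $B$ must be real.

### 1.5 Organization of the paper

Section 2 contains definitions and basic results. Section 3 proves the hardness of a problem about subspaces, and Section 4 reduces it to structured approximation. Section 5 presents the algorithms.

## 2 Some definitions and basic results

### 2.1 Some basic definitions

$\|\cdot\|$ is the spectral or Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. $A^H$ is the Hermitian transpose, and $A\circ B$ is the entrywise product.

$Z_f$ has ones on its first subdiagonal, $f$ in its northeastern corner, and zeros elsewhere.

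A vector is *unimodular* if all its coordinates have modulus one. We write $x_+=\max\{x,0\}$.

To approximate a distance $d$ *within a factor* $\gamma$ is to output a number in $[d,\gamma d]$.

### 2.2 Transition to Cauchy-like matrices

Write $\omega=\exp(\pi\sqrt{-1}/n)$ and call $0,1,\dots,2n-1$ *nodes*. The unitary matrices $Z_1$ and $Z_{-1}$ have the eigenvalues $\omega^p$ for even nodes $p$ and $\omega^q$ for odd nodes $q$, respectively.

Diagonalize them by unitary Fourier matrices $\Omega_1$ and $\Omega_{-1}$ and write $\widehat A=\Omega_1A\Omega_{-1}^H$ (cf. [GKO95]). Index the rows of $\widehat A$ by the even nodes and its columns by the odd ones. This map preserves both norms and turns $\nabla(A)$ into
$$\big((\omega^p-\omega^q)\widehat A_{pq}\big)_{p,q}.$$
If two nodes lie at cyclic distance $\rho$, then
$$2\rho/n\le|\omega^p-\omega^q|\le\pi\rho/n.\tag{2.1}$$

### 2.3 Compression of the displacement

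**Fact 2.1.** *Let $\nabla(B)$ be the SVD of $\nabla(A)$ truncated to rank $r$. In both norms the error of $B$ is at most $n$ times the optimal one. For fixed $r$ and large $n$ it can be at least $n/(2\pi)$ times the optimal one.*

*Proof.* We have $2X=\sum_{i=0}^{n-1}Z_1^{n-1-i}\nabla(X)Z_{-1}^i$. Hence $\nabla^{-1}$ has norm at most $n/2$, while $\nabla$ has norm at most $2$. This gives the upper bound.

Next let $\widehat A$ have $r+1$ nonzero entries in distinct rows and columns. Put $1,2,\dots,2$ in $r$ positions $(p,p+1)$, and put $2|1-\omega|$ in a position where $|\omega^p-\omega^q|\ge1$. Truncation deletes the entry $1$, whereas deleting the last entry costs at most $2\pi/n$. □

### 2.4 Smooth label cover

An instance consists of a regular graph $(\mathcal V,\mathcal E)$ and of maps $\pi_{e,v}:\{1,\dots,R\}\to\{1,\dots,R'\}$, one for every edge $e$ and each of its endpoints $v$. A labeling $l:\mathcal V\to\{1,\dots,R\}$ satisfies the edge $e=uv$ if $\pi_{e,u}(l(u))=\pi_{e,v}(l(v))$.

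**Theorem 2.1.** (See [GRSW16], [BRS17].) *For every $\zeta>0$ there is an integer $t$ with the following property. For every $\gamma>0$ there are constants $R$ and $R'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than $\zeta|\mathcal E|$ edges. This holds for instances such that*

*(a) every point has at most $t$ preimages under every map $\pi_{e,v}$;*

*(b) for all $v$ and $i\ne j$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(j)$;*

*(c) every set of $\theta|\mathcal V|$ vertices spans at least $\theta^2|\mathcal E|/2$ edges.*

## 3 Unimodular vectors in a subspace

Write $\beta=9/4$ and $\mu=1+1/\beta=13/9$. For $\rho\ge0$ define
$$\psi(\rho)=\min_{\sigma\ge1}\big(\sigma^2+\beta(\sigma-\rho)^2\big)=1+\beta(1-\rho)^2-\tfrac{81}{52}(\rho-\mu)_+^2.\tag{3.1}$$
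The minimum is attained at $\sigma=\max\{1,\rho/\mu\}$. The function $\psi$ is convex, and $\psi(\rho)\ge\max\{1,\rho^2/\mu\}$.

**Lemma 3.1.** *Let $g$ be a standard complex Gaussian variable. Then $F(s)=\mathbb E\,\psi(s|g|)>1.451$ for all $s\ge0$.*

*Proof.* We have Probability$\{|g|>x\}=e^{-x^2}$. Therefore
$$\mathbb E(1-s|g|)^2=1-\sqrt\pi s+s^2\ge1-\pi/4,$$
$$\mathbb E(|g|-\mu)_+^2=e^{-\mu^2}-\mu\sqrt\pi\operatorname{erfc}(\mu)=0.0189\ldots<0.02.$$
For $s\le1$ it follows that $F(s)\ge1+\beta(1-\pi/4)-\frac{81}{52}\cdot0.02>1.451$.

Furthermore $\mathbb E\,|g|(|g|-\mu)_+\le0.02+e^{-\mu^2}/2<0.09$, and so
$$F'(1)\ge\beta(2-\sqrt\pi)-\tfrac{81}{26}\cdot0.09>0.$$
By convexity $F(s)\ge F(1)$ for $s\ge1$. □

For $a\in\mathbb C^R$ write $\Psi(a)=\mathbb E\,\psi(|\sum_ia(i)x_i|)$, where the $x_i$ are independent uniformly distributed fourth roots of unity.

**Lemma 3.2.** *There is $\tau>0$, independent of $R$, such that $\Psi(a)\le1.45$ implies $\|a\|\le2$ and $\max_i|a(i)|\ge\tau$.*

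*Proof.* The first bound follows from $\Psi(a)\ge\|a\|^2/\mu$.

If no $\tau$ exists, then there is a sequence of vectors with $\Psi(a)\le1.45$, $\max_i|a(i)|\to0$ and $\|a\|\to s$. Since $\mathbb E x_i=\mathbb E x_i^2=0$, Lindeberg's central limit theorem shows that $\sum_ia(i)x_i$ converges in distribution to $sg$. The function $\psi$ is continuous and nonnegative. Hence $\liminf\Psi(a)\ge F(s)$, contrary to Lemma 3.1. □

**Theorem 3.1.** *Given the orthogonal projector $\Pi$ onto a subspace $W\subseteq\mathbb C^m$, with Gaussian rational entries, it is NP-hard to distinguish the following cases.*

*YES: $W$ contains a unimodular vector.*

*NO: every $w\in\mathbb C^m$ with $\min_j|w_j|\ge1$ satisfies*
$$\|w\|^2+\beta\|(I-\Pi)w\|^2>\mu m.\tag{3.2}$$

*Proof.* Write $\theta=1/81$ and apply Theorem 2.1 for $\zeta=\theta^2\tau^4/2048$. Having obtained $t$, write $L=64t^2/\tau^2$ and choose $\gamma=\theta^2/(8L^2)$.

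Consider the families of vectors $a_v\in\mathbb C^R$, $v\in\mathcal V$, such that
$$\sum_{i:\ \pi_{e,u}(i)=k}a_u(i)=\sum_{i:\ \pi_{e,v}(i)=k}a_v(i)\quad\text{for all }e=uv\text{ and all }k.\tag{3.3}$$
Every family defines a vector $y$ with coordinates $y(v,x)=\sum_ia_v(i)x_i$, where $x$ ranges over the $R$-tuples of fourth roots of unity. These vectors form $W$. Thus $m=4^R|\mathcal V|$, and $\Pi$ is computable in polynomial time.

If a labeling $l$ satisfies all edges, then the coordinate vectors $a_v=\mathbf e_{l(v)}$ define a unimodular vector in $W$.

Now suppose that some $w$ with $\min_j|w_j|\ge1$ violates (3.2). We construct a labeling that satisfies more than $\zeta|\mathcal E|$ edges.

Let $(a_v)$ define $y=\Pi w$. By (3.1),
$$\psi(|y_j|)\le|w_j|^2+\beta|w_j-y_j|^2,$$
and so the average of $\Psi(a_v)$ is at most $\mu$. Call $v$ *good* if $\Psi(a_v)\le1.45$. Since $\Psi\ge1$, the fraction of good vertices is at least $(1.45-\mu)/0.45=\theta$.

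For a good vertex define the sets
$$\Lambda_v=\{i:|a_v(i)|\ge\tau/2\},\qquad \Lambda'_v=\{i:|a_v(i)|\ge\tau/(4t)\}.$$
Lemma 3.2 gives $1\le|\Lambda_v|\le16/\tau^2$ and $|\Lambda'_v|\le L$. Call an edge $e=uv$ *clean* if both endpoints are good and the maps $\pi_{e,u}$ and $\pi_{e,v}$ are injective on $\Lambda'_u$ and $\Lambda'_v$, respectively. By (b) and (c) there are at least $(\theta^2/2-2\gamma L^2)|\mathcal E|=\theta^2|\mathcal E|/4$ clean edges.

For a clean edge choose $i$ with $|a_u(i)|\ge\tau$ and write $k=\pi_{e,u}(i)$. On either side of (3.3) at most one index belongs to the respective set $\Lambda'$. By (a) the other terms contribute at most $\tau/4$ in modulus. Hence the left side has modulus at least $3\tau/4$, and the right side contains an index from $\Lambda_v$.

Label every good vertex by an independent uniformly random element of $\Lambda_v$, and label the other vertices arbitrarily. Each clean edge is satisfied with probability at least $\tau^4/256$. So the expected fraction of satisfied edges is at least $2\zeta$. □

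## 4 Lower bounds for structured approximation

### 4.1 Prescribing products of entries

Take an instance of Theorem 3.1, with $m$ sufficiently large. Write $N=2m+1$ and $n=N^{\kappa}$ for a large integer constant $\kappa$.

Hereafter $O^*(f)$ denotes a quantity bounded by $m^cf$, where the constant $c$ does not depend on $\kappa$. We choose $\kappa$ so that all terms $O^*(n^{-1/4})$ below are $o(1)$ as $m\to\infty$.

Select the rows $p_j=2jn/N$ and the columns $q_j=p_j+1$ for $j=0,\dots,2m$, and write $c_{ij}=\omega^{p_i}-\omega^{q_j}$. By (2.1),
$$2/n\le|c_{jj}|\le\pi/n,\qquad1/N\le|c_{ij}|\le2\quad(i\ne j).$$
Let $\mathcal B$ be the set of $N\times N$ matrices $B$ with $\operatorname{rank}(c_{ij}B_{ij})\le1$. Let $e(Y)$ and $e_F(Y)$ be the distances from a matrix $Y$ to $\mathcal B$ in the two norms. Define
$$\alpha_0=n^{3/2},\qquad\gamma_{ij}=\frac{c_{i0}c_{0j}}{c_{00}c_{ij}\alpha_0}\ \ (i,j\ge1),\qquad\alpha_j=\frac{\gamma_{jj}}m\ \ (1\le j\le m),$$
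and $D=\operatorname{diag}(\alpha_0,\dots,\alpha_m,0,\dots,0)$. Then $1/\alpha_j=O^*(n^{-1/2})$. For $i\ne j$ we have $\gamma_{ij}=O^*(n^{-1/2})$ and $1/\gamma_{ij}=O^*(n^{1/2})$.

For a matrix $B$ write $u=(B_{j0})_{j=1}^m$ and $v=(\overline{B_{0j}})_{j=1}^m$.

**Lemma 4.1.** *(a) Suppose $B\in\mathcal B$ and all entries of $B-D$ are $O^*(1)$. Then*
$$B_{ij}=\gamma_{ij}B_{i0}B_{0j}\,\alpha_0/B_{00}\qquad(i,j\ge1).\tag{4.1}$$
*These entries are $O^*(n^{-1/2})$ for $i\ne j$. Furthermore, with $\epsilon_j=B_{jj}-\alpha_j$,*
$$u_j\bar v_j=\frac{1+\epsilon_j/\alpha_j}m+O^*(n^{-3/2})=\frac1m+O^*(n^{-1/2})\qquad(1\le j\le m).\tag{4.2}$$

*(b) For every unimodular $w\in\mathbb C^m$ there is a matrix $B(w)$ as in part (a) that has the diagonal of $D$, has $u=v=w/\sqrt m$, and vanishes in the rows and columns numbered above $m$.*

*Proof.* A matrix with $B_{00}\ne0$ lies in $\mathcal B$ if and only if (4.1) holds. For $i=j\le m$ this equation reads $mu_j\bar v_j=(B_{00}/\alpha_0)(B_{jj}/\alpha_j)$, which gives (4.2).

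For part (b) prescribe the row and the column numbered $0$, and define the other entries by (4.1). □

### 4.2 The spectral norm

Write $\Pi'=I-\Pi$. Partition the indices into groups of sizes $1$, $m$ and $m$, and define
$$Y=D-\begin{pmatrix}0&0&0\\0&O&\Pi'\\0&\Pi'&O\end{pmatrix}.$$

**Lemma 4.2.** *In the YES case $e(Y)\le1+o(1)$. In the NO case $e(Y)>1.201$.*

*Proof.* Let $w\in W$ be unimodular and write $u=w/\sqrt m$. Up to an error of norm $o(1)$,
$$B(w)-Y=\begin{pmatrix}0&u^H&0\\u&O&\Pi'\\0&\Pi'&O\end{pmatrix}.$$
The latter matrix has the same norm as $(u\mid\Pi')$. That norm is one, because $uu^H+\Pi'$ is an orthogonal projector.

Conversely, suppose $B\in\mathcal B$ and $\|B-Y\|\le1.201$. Then Lemma 4.1(a) applies. Restrict $B-Y$ to the rows of the second group and the columns of the other two, and obtain
$$\|(u\mid\Pi')\|\le1.201+o(1).$$
The same restriction of $(B-Y)^H$ gives this bound for $v$. By convexity it also holds for $(u+v)/2$.

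By (4.2),
$$|u_j+v_j|^2/4\ge\operatorname{Re}(u_j\bar v_j)=(1-o(1))/m.$$
Scale the vector $\sqrt m\,(u+v)/2$ by a factor $1+o(1)$ to obtain $w$ with $\min_j|w_j|\ge1$. Since $1.201^2<\mu$, we have $ww^H/m+\Pi'\preceq\mu I$. Equivalently,
$$w^H(\mu I-\Pi')^{-1}w=\frac{\|\Pi w\|^2}{\mu}+\frac{\|\Pi'w\|^2}{\mu-1}\le m.$$
Multiply by $\mu$ and obtain $\|w\|^2+\beta\|\Pi'w\|^2\le\mu m$. This excludes the NO case. □

### 4.3 The Frobenius norm

Define $Y'=D+J$, where
$$\overline{J_{ij}}\,\gamma_{ij}=n^{-1/2}\,\Pi_{ji}\qquad(1\le i,j\le m,\ i\ne j)$$
and the other entries of $J$ vanish. All entries of $J$ are $O^*(1)$. Write
$$K_0=2+\|J\|_F^2+2n^{-1/2}\operatorname{tr}(\Pi)/m=O^*(1).$$

**Lemma 4.3.** *In the YES case $e_F(Y')^2\le K_0-1.9n^{-1/2}$. In the NO case $e_F(Y')^2\ge K_0-1.7n^{-1/2}$.*

*Proof.* Lemma 4.1(b) shows that $e_F(Y')=O^*(1)$. Hence it suffices to consider matrices $B$ as in Lemma 4.1(a). For them
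$$\|B-Y'\|_F^2\ge\sum_{j=1}^m|\epsilon_j|^2+\|u\|^2+\|v\|^2+\sum_{1\le i\ne j\le m}|B_{ij}-J_{ij}|^2,$$
with equality for $B=B(w)$. By (4.1) and (4.2) the last sum equals
$$\|J\|_F^2-2n^{-1/2}\big(\operatorname{Re}(v^H\Pi u)-\operatorname{tr}(\Pi)/m\big)+O^*(1/n).$$
For a unimodular $w\in W$ the total is therefore $K_0-2n^{-1/2}+O^*(1/n)$. This proves the first claim.

In general $\|u\|^2+\|v\|^2=\|u-v\|^2+2\operatorname{Re}\sum_ju_j\bar v_j$. Substitute (4.2) and note that $|\epsilon_j|^2-2|\epsilon_j|/(m|\alpha_j|)\ge-O^*(1/n)$. It follows that
$$\|B-Y'\|_F^2\ge K_0+\|u-v\|^2-2n^{-1/2}\operatorname{Re}(v^H\Pi u)-O^*(1/n).\tag{4.3}$$

We can assume that the left side is at most $K_0$. Then $\|u-v\|=O^*(n^{-1/4})$. By (4.2), both $u$ and $v$ lie within $o(1)$ from $w/\sqrt m$ for some unimodular $w$. In the NO case (3.2) gives $\|\Pi'w\|^2>16m/81$. Thus $\operatorname{Re}(v^H\Pi u)\le65/81+o(1)$, and (4.3) implies the second claim. □

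### 4.4 Extension to any fixed displacement rank

**Theorem 4.1.** *Fix $r\ge1$. For $n\times n$ matrices $A$ with Gaussian integer entries of $O(\log n)$ bits, it is NP-hard*

*(a) to approximate $d_r(A)$ within a factor $6/5$, and*

*(b) to approximate $d_{r,F}(A)$ within a factor $1+1/n$.*

*It is likewise NP-hard to compute a complex matrix of displacement rank at most $r$ whose error is within these factors from the optimum.*

*Proof.* Place $Y$ in the rows $p_j$ and the columns $q_j$ of $\widehat A$. Place $n^{12}I_{r-1}$ in any $r-1$ other rows and columns, and fill the rest with zeros. We claim that
$$e(Y)-2n^{-3}\le d_r(A)\le e(Y).\tag{4.4}$$
The upper bound follows by replacing $Y$ with a nearest matrix in $\mathcal B$.

For the lower bound take an optimal approximation $\widehat B$. Its entries differ from those of $\widehat A$ by $O^*(1)\le n^2$. Restrict its displacement to the selected rows and columns, and write the result as
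$$\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix},$$
where $M_{11}$ is $N\times N$. By (2.1), $\|M_{22}^{-1}\|\le n^{-11}$, whereas $\|M_{12}\|$ and $\|M_{21}\|$ are at most $2n^3$.

The Schur complement $M_{11}-M_{12}M_{22}^{-1}M_{21}$ has rank at most one and lies within $4n^{-5}$ from $M_{11}$. (For $r=1$ it is just $M_{11}$.) Divide its entries by the $c_{ij}$. This gives a matrix in $\mathcal B$ within Frobenius distance $2n^{-3}$ from the respective submatrix of $\widehat B$, which proves (4.4). The same argument applies to $Y'$, $e_F$ and $d_{r,F}$.

Finally compute $A=\Omega_1^H\widehat A\Omega_{-1}$ to entrywise accuracy $O(n^{-4})$, with real and imaginary parts that are multiples of $n^{-4}$. This changes both distances by $O(n^{-3})$, and $n^4A$ has Gaussian integer entries of $O(\log n)$ bits.

The thresholds in Lemmas 4.2 and 4.3 are computable in polynomial time. After these perturbations the ratios of the thresholds for the distances still exceed $1.2005$ and $1+2/n$, respectively. So Theorem 3.1 implies (a) and (b). The last claim follows because the error of a given approximation can be evaluated to sufficient accuracy in polynomial time. □

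## 5 Approximation in quasi-polynomial time

### 5.1 Blocks of small rank

Scale the input so that $\|A\|_F\le1$ and assume $r\le n$. Let $d$ denote the optimal error in the norm under consideration. Fix $0<\delta<1/2$ and write $\lambda=\lceil\log_2(n/\delta)\rceil$.

Call a complex number *short* if it has a fixed-point representation with $O(\lambda)$ bits. We compute the SVDs and solve the convex program below to this precision, which changes our error bounds by $O(\delta)$.

In Fourier coordinates the matrices of displacement rank at most $r$ are $(UV^H)\circ C$, where $C=(1/(\omega^p-\omega^q))_{p,q}$ and $U,V\in\mathbb C^{n\times r}$. An optimal approximation has norm at most $2$, so we can choose its factors with $\|U\|,\|V\|\le2$.

Call $U$ and $V$ *admissible* if their entries have modulus at most $3$ and lie in a fixed, sufficiently fine grid of short numbers. Some admissible pair has error at most $d+\delta$.

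Recursively bisect the interval of nodes. This defines a binary tree with $h=\lceil\log_22n\rceil$ levels below the root. Every ordered pair $(I,I')$ of sibling intervals defines a *block*, formed by the rows in $I$ and the columns in $I'$. The blocks partition the entries, and blocks of the same level share no rows or columns. We write $X_Q$ for the block $Q$ of a matrix $X$.

**Lemma 5.1.** (Cf. [MRT05], [BKW25].) *One can compute in polynomial time a matrix $\widetilde C$, with every block given by factors of $O(\lambda^2)$ columns and short entries, such that $\|(UV^H)\circ(C-\widetilde C)\|_F\le\delta$ for all admissible $U$ and $V$.*

*Proof.* Split $I$ into $O(\log n)$ intervals, each of diameter at most a quarter of its cyclic distance from the complement of $I$. Let $p$ and $p_0$ lie in one of them and let $q\notin I$. Then
$$\frac1{\omega^p-\omega^q}=\sum_{j\ge0}\frac{(\omega^{p_0}-\omega^p)^j}{(\omega^{p_0}-\omega^q)^{j+1}},$$
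and by (2.1) the ratio of this series has modulus less than $1/2$. Keep $O(\lambda)$ terms. Each has rank one; balance the norms of its two factors and round them. □

Hereafter write $\widetilde B(U,V)=(UV^H)\circ\widetilde C$. Its blocks have ranks at most $k=O(r\lambda^2)$. For some admissible pair this is a matrix $B_*$ within distance $d+2\delta$ from $\widehat A$.

### 5.2 The case of an input with blocks of small rank

**Lemma 5.2.** *Suppose $\|S\|=O(1)$ and all blocks of $S$ have ranks at most $\ell\le n$. In either norm one can find admissible $U$ and $V$ that minimize the norm of $E=S-\widetilde B(U,V)$ up to $O(\delta)$, in time $2^{O(h^2(k+\ell)^2\lambda)}$.*

*Proof.* After rounding the factors of the blocks of $S$, we have $E_Q=F_QG_Q^H$, where $F_Q$ and $G_Q$ have $k+\ell$ columns and short entries. Row $p$ of $F_Q$ depends only on row $p$ of $U$. Indeed, it consists of a fixed part, coming from $S$, and of the Kronecker product of that row of $U$ with a fixed vector. Likewise row $q$ of $G_Q$ depends only on row $q$ of $V$.

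We scan the nodes in order and choose one row of $U$ or $V$ at each node. A block is *open after node $i$* if $I\cup I'$ contains both $i$ and $i+1$. At most $2h$ blocks are open at a time.

*The Frobenius norm.* Let the state consist of the partial sums defining $F_Q^HF_Q$ and $G_Q^HG_Q$ for the open blocks. At the last node of $I\cup I'$, charge
$$\|E_Q\|_F^2=\operatorname{tr}(F_Q^HF_Q\,G_Q^HG_Q).$$
A state consists of $O(h(k+\ell)^2)$ short numbers. Hence a shortest path computation finds the minimum within the claimed time.

*The spectral norm.* Let $K$ be the $2n\times2n$ Hermitian matrix with $K_{pq}=E_{pq}$ for even $p$ and odd $q$, and with zero entries for nodes of equal parity. Then $\|E\|\le\eta$ if and only if $\eta I+K\succeq0$.

For $\xi\in\mathbb C^{2n}$ let the vector $z_i$ list the partial sums of $F_Q^H\xi$ and $G_Q^H\xi$ over the nodes up to $i$, for all blocks open after $i$. Its dimension is at most $4h(k+\ell)$, and $z_{-1}$ and $z_{2n-1}$ are empty. By counting every pair of nodes at the later one, we obtain
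$$z_i=T_iz_{i-1}+f_i\xi_i,\qquad\xi^HK\xi=\sum_i2\operatorname{Re}(\bar\xi_i\,g_i^Hz_{i-1}).$$
Here $T_i$ deletes some coordinates and inserts some zeros, so $\|T_i\|\le1$. The vectors $f_i$ and $g_i$ depend only on the row chosen at node $i$. Their norms are at most some $\Gamma=2^{O(\lambda)}$, $\Gamma\ge1$.

Suppose Hermitian matrices $P_i$ satisfy, for all $i$, all vectors $z$ and all scalars $x$,
$$\eta|x|^2+2\operatorname{Re}(\bar x\,g_i^Hz)+z^HP_{i-1}z\ \ge\ (T_iz+f_ix)^HP_i(T_iz+f_ix).\tag{5.1}$$
Sum these inequalities for $z=z_{i-1}$ and $x=\xi_i$. The sum telescopes and gives $\|E\|\le\eta$.

Conversely, suppose $\|E\|+3\delta\le\eta=O(1)$. Write $\nu=\delta/(2n\Gamma)^2$ and define $P_i$ by
$$-z^HP_iz=\min_{\xi_{i+1},\dots,\xi_{2n-1}}\ \sum_{j>i}\Big((\eta-\delta)|\xi_j|^2+2\operatorname{Re}(\bar\xi_j\,g_j^Hz_{j-1})-\nu\|z_{j-1}\|^2\Big),$$
where the recurrence starts with $z_i=z$.

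For $z=0$ we have $\sum_j\|z_{j-1}\|^2\le(2n\Gamma)^2\|\xi\|^2$, and so the sum is at least $\delta\|\xi\|^2$. Hence the minimum exists for all $z$ and is a Hermitian form, with $\|P_i\|\le2^{O(\lambda)}$.

In the minimum defining $P_{i-1}$, fix $\xi_i=x$ and minimize over the later variables. This proves (5.1) with the slack $\delta|x|^2+\nu\|z\|^2$. Therefore (5.1) remains valid after the entries of all $P_i$ are rounded to short numbers.

For a given $\eta$, form a layered graph whose vertices are the Hermitian matrices $P_i$ with short entries. Join $P_{i-1}$ to $P_i$ if (5.1) holds for some admissible choice of the row at node $i$. This is a semidefiniteness test for a rational matrix.

Every path through the layers yields $U$ and $V$ with $\|E\|\le\eta$, and a path exists once $\eta$ exceeds the minimum by $3\delta$. It remains to try $\eta=\delta,2\delta,\dots$. Each layer has $2^{O(h^2(k+\ell)^2\lambda)}$ vertices. □

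### 5.3 Reduction of a general input

**Lemma 5.3.** *For $0<\epsilon\le1/2$ and for either norm, one can compute in polynomial time a matrix $S$ whose blocks have ranks $O(kh^2/\epsilon^2)$ and which has the respective property below.*

*(a) In the spectral norm, $\|\widehat A-S\|\le(1+\epsilon)d+O(\delta)$.*

*(b) In the Frobenius norm, every matrix $X$ with blocks of ranks at most $k$ satisfies*
$$(1-\epsilon)\|\widehat A-X\|_F^2\le\|\widehat A-S\|_F^2+\|S-X\|_F^2\le(1+\epsilon)\|\widehat A-X\|_F^2.$$

*Proof.* Obtain $S_0$ by truncating the SVD of every block of $\widehat A$ to rank $k$.

(a) Every block of $B_*-S_0$ has rank at most $2k$ and norm at most $2(d+2\delta)$. Hence the convex function
$$\Phi(X)=\max\Big\{\|\widehat A-X\|,\ \max_Q\|(X-S_0)_Q\|_F/\sqrt{8k}\Big\}$$
is at most $d+2\delta$ at $B_*$. By the ellipsoid method find $X$ with $\eta=\Phi(X)\le d+3\delta$.

In every block of $X-S_0$ discard the singular values not exceeding $\epsilon\eta/h$. At most $8kh^2/\epsilon^2$ of them remain. Add $S_0$ back to obtain $S$. The parts discarded at one level form a matrix of norm at most $\epsilon\eta/h$, and so $\|X-S\|\le\epsilon\eta$.

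(b) Obtain $S$ by truncating every block of $\widehat A$ to rank $k+k'$, where $k'=\lceil32k/\epsilon^2\rceil$. Fix a block and write $\rho=\|(\widehat A-X)_Q\|_F$. Then
$$\|(\widehat A-S)_Q\|\le\rho/\sqrt{k'},\qquad\|(S_0-X)_Q\|_F\le2\rho.$$
The block of $\widehat A-S$ is orthogonal to that of $S-S_0$, and the block of $S_0-X$ has rank at most $2k$. Therefore
$$2\,|\langle(\widehat A-S)_Q,(S-X)_Q\rangle|\le2\cdot\frac{\rho}{\sqrt{k'}}\cdot\sqrt{2k}\cdot2\rho\le\epsilon\rho^2.$$
Expand $\|(\widehat A-S)+(S-X)\|_F^2$ and sum over the blocks. □

### 5.4 The algorithm

**Algorithm 5.1. Approximation with a prescribed displacement rank.**

INPUT: *an $n\times n$ matrix $A$ with Gaussian integer entries of modulus at most $2^b$, an integer $r$ with $1\le r\le n$, a tolerance $0<\epsilon<1$, and the choice of a norm.*

OUTPUT: *a complex matrix $B$ with $\operatorname{rank}\nabla(B)\le r$.*

COMPUTATIONS:

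1. If $\operatorname{rank}\nabla(A)\le r$, output $A$ and stop.
2. Divide $A$ by $n2^b$. Write $\delta=c\,\epsilon\,(2n2^b)^{-r-1}$ for a small constant $c>0$.
3. Compute $S$ by Lemma 5.3, with the tolerance $\epsilon/4$.
4. Compute $U$ and $V$ by Lemma 5.2.
5. Round $\Omega_1^HU$ and $\Omega_{-1}^HV$ to matrices $G$ and $H$ with short entries. Output $B=n2^b\,\nabla^{-1}(GH^H)$.

**Theorem 5.1.** *Algorithm 5.1 is deterministic and runs in time $2^{\operatorname{poly}(r,\,b,\,\log n,\,1/\epsilon)}$. Depending on the chosen norm, its output satisfies*
$$\|A-B\|\le(3+\epsilon)\,d_r(A)\qquad\text{or}\qquad\|A-B\|_F\le(1+\epsilon)\,d_{r,F}(A).$$

*Proof.* If Stage 1 does not stop, then $\nabla(A)$ has a minor of order $r+1$ with modulus at least one. Since $\|\nabla(A)\|\le2n2^b$, we have $\sigma_{r+1}(\nabla(A))\ge(2n2^b)^{-r}$. Both distances are at least half of this singular value. So $\delta\le c\,\epsilon\,d$ after scaling.

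In the spectral norm the scaled error is at most
$$\|\widehat A-S\|+\|S-B_*\|+O(\delta)\le2\|\widehat A-S\|+d+O(\delta)\le(3+\epsilon/2)d+O(\delta).$$
In the Frobenius norm, apply Lemma 5.3(b) to $B_*$ and to the computed matrix. This bounds the scaled error by
$$\Big(\frac{1+\epsilon/4}{1-\epsilon/4}\Big)^{1/2}d+O(\delta)\le(1+\epsilon/2)d+O(\delta).$$
For small $c$ the terms $O(\delta)$ are at most $\epsilon d/2$. The time bound follows from Lemma 5.2 because $\lambda=O(r(b+\log n)+\log(1/\epsilon))$. □

**Corollary 5.1.** *Fix $r\ge1$ and assume that NP is not contained in deterministic quasi-polynomial time. For inputs with Gaussian integer entries of $O(\log n)$ bits, the infimum of the factors within which $d_r$ can be approximated in deterministic quasi-polynomial time lies in $[6/5,\,3]$. For $d_{r,F}$ this infimum equals one.*

*Proof.* Combine Theorems 4.1 and 5.1. □

**Remark 5.1.** Theorem 4.1 concerns general input matrices. In Newton's structured iteration [PQZ11, Appendix] the matrix to be compressed already has a small displacement rank $r'$. For such an input Lemma 5.1 supplies a matrix $S$ within $O(\delta)$ from $\widehat A$, with blocks of ranks $O(r'\lambda^2)$. For fixed $r'$ and $O(\log n)$-bit entries, Lemma 5.2 then gives the factor $1+\epsilon$ in quasi-polynomial time in both norms.
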